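# Cooperative Estimation from Relative Information Within a Constant Factor of the Kalman Filter on Grid-Like Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-square error of the cooperative estimator of Wu, Ugrinovskii and Allgöwer. In this estimator each agent tracks only itself and its neighbours, keeps its noisy relative measurements to itself, and broadcasts its own state estimate. We consider $N$ observable, noise-driven, single-output agents of equal order and finitely many types, placed arbitrarily on a bidirectional grid-like network of dimension $d$. If the network is detectable, suitable gains give every agent an error $O(N)$, $O(\log N)$ or $O(1)$ for $d=1$, $d=2$ or $d\ge3$, respectively. The average error is within a size-independent factor of that of the centralized Kalman filter, provided that $d\ge3$ or no agent has an eigenvalue on the imaginary axis. The gains are large and computed centrally, and some neighbours receive negative weights. In the plane, nonnegative averaging does not suffice: for unstable first-order agents with one stable reference agent, its average error is at least of order $(\log N)^{5/4}$.

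## 1. INTRODUCTION

The centralized Kalman filter is the usual benchmark for distributed estimators. Consensus-based filters approach it by keeping a copy of the whole state at every node (Olfati-Saber, 2007; Kim et al., 2016). In a multi-agent system, the order of such filters grows with the number of agents.

Wu et al. (2015a) removed this growth for heterogeneous agents with relative measurements. Each of their agents estimates the states in its neighbourhood and transmits only the estimate of its own state. They gave sufficient LMI conditions for an $\mathcal H_\infty$ bound, and their four-agent example comes close to the centralized bound. Wu et al. (2015b) treat interconnected systems in the same spirit. These results do not tell how much accuracy the architecture loses in a large network.

Mean-square accuracy is well understood for static variables. Barooah and Hespanha (2009) showed that the variance of the best linear unbiased estimate grows linearly with distance in one dimension, logarithmically in two, and stays bounded in three. Local averaging computes this estimate if both ends of an edge know the measurement on it, as assumed for instance by Rossi et al. (2013). Asymmetric information degrades the result (Barooah et al., 2007). For dynamic agents, De Carli et al. (2026) obtain a Kalman-like observer with local states by solving the correction step with ADMM. Dimension-dependent limits of spatially invariant feedback were found by Bamieh et al. (2012).

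In the cooperative estimator the two ends of an edge have independent measurement noises and do not exchange measurements. Plain averaging then gives an error covariance like the inverse *square* of the graph Laplacian, rather than its inverse. We ask whether other gains recover the Kalman accuracy without additional states or messages.

Our main contribution is an affirmative answer on grid-like networks, for finitely many types of single-output agents (Assumption 1). The loss is a constant factor for every detectable placement of the types. For $d\le2$ this comparison excludes imaginary-axis eigenvalues. The design makes the agents solve a discrete Dirac equation, whose operator is a local square root of the Laplacian. We also show that in the plane no averaging gains achieve a constant factor, even if they are tuned agent by agent. We are not aware of earlier results of either kind for this estimator.

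Section 2 describes the networks and the agents. Section 3 contains the design and the comparison with the Kalman filter. Section 4 proves the lower bound for averaging, and Section 5 gives explicit weights for the square lattice.

## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm and for the cardinality of a set, and $\mathbf 1$ for a vector of ones. The notation $X\lesssim Y$ means $X\le cY$, where $c$ depends only on the parameters $d,b,\omega,\mathcal F$ introduced below. The word *bounded* is used in the same sense.

### 2.1 Communication graphs

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is bidirectional and has $N\ge2$ vertices. The set of neighbours of $k$ is $\mathcal N_k$.

**Definition 1.** $\mathcal G$ is a *$(d,b)$-grid of side $\ell$* if there is a surjection $\pi:\mathcal V\to\{1,\dots,\ell\}^d$ such that

1. each fibre $\pi^{-1}(p)$ is connected and has at most $b$ vertices;
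2. the fibres of adjacent lattice points are joined by an edge;
3. $|\pi(j)-\pi(k)|\le b$ for every edge $(j,k)$.

Such graphs need not be periodic or planar. Their degrees are bounded, and $\ell^d\le N\le b\ell^d$. Put
$$f_1(\ell)=\ell,\qquad f_2(\ell)=1+\log\ell,\qquad f_d(\ell)=1\quad(d\ge3).$$

The diagonal entries of the inverse of a grounded Laplacian are the effective resistances to the ground. Any two points of the lattice $\{1,\dots,\ell\}^d$ have effective resistance $\lesssim f_d(\ell)$ (Chandra et al., 1996). By Rayleigh monotonicity and the triangle inequality, this also holds for boxes whose sides differ from $\ell$ by bounded amounts.

### 2.2 System model

Known inputs do not affect the estimation error and are omitted. The agents and their measurements are
$$\dot x_k=A_kx_k+\widetilde B_k\xi_k,\qquad y_k=C_kx_k,\qquad z_{kj}=y_j-y_k+\omega\eta_{kj}\quad(j\in\mathcal N_k). \tag{1}$$
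Here $\omega>0$, and all $\xi_k$ and $\eta_{kj}$ are independent white noises of unit intensity. Only agent $k$ knows $z_{kj}$. The stacked system is written as $\dot x=Ax+\widetilde B\xi$, $z=Cx+\omega\eta$.

**Assumption 1.** The triples $(A_k,\widetilde B_k,C_k)$ belong to a finite set $\mathcal F$ of types. Every type has $n$ states and one output, is observable, and has $\widetilde B_k\ne0$.

Let $\chi_k$ be the characteristic polynomial of $A_k$.

**Definition 2.** A connected group of agents is *detectable* if its polynomials $\chi_k$ have no common root with nonnegative real part.

By the Hautus test, this is detectability of the group from its internal relative measurements. For the whole network it is necessary for the convergence of any estimator. No single neighbourhood has to be detectable.

## 3. COOPERATIVE ESTIMATION DESIGN

### 3.1 Estimation algorithm

Let $x^{(k)}$ stack $x_k$ and the states of its neighbours. Let $A^{(k)},\widetilde B^{(k)},\xi^{(k)}$ be the corresponding block-diagonal matrices and noise, and write the measurements of agent $k$ as $z^{(k)}=C^{(k)}x^{(k)}+\omega\eta^{(k)}$. The estimator of Wu et al. (2015a) is
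$$\dot{\hat x}^{(k)}=A^{(k)}\hat x^{(k)}+L^{(k)}\big(z^{(k)}-C^{(k)}\hat x^{(k)}\big)+K^{(k)}\delta^{(k)},\qquad \delta^{(k)}=\big(\hat x^{(j)}_j-\hat x^{(k)}_j\big)_{j\in\mathcal N_k}. \tag{2}$$
As in that paper, communication is exact and instantaneous.

Put $e^{(k)}=x^{(k)}-\hat x^{(k)}$ and $e_k=x_k-\hat x_k^{(k)}$. For stable error dynamics define
$$J_k=\lim_{t\to\infty}\mathbb E|e_k(t)|^2,\qquad J=\frac1N\sum_kJ_k .$$
Let $J^\circ$ be the infimum of the same average over all centralized observers $\dot{\hat x}=A\hat x+L(z-C\hat x)$ with $A-LC$ Hurwitz. This is the steady-state error of the Kalman filter, so $J\ge J^\circ$.

**Problem 1.** Find gains $L^{(k)},K^{(k)}$ in (2) with the following two properties.

(i) The error dynamics are exponentially stable.

(ii) $J\lesssim J^\circ$, uniformly in $N$, the graph and the placement of the types.

### 3.2 Filter gains design

We first reduce the design to the choice of a sparse matrix. Following Luenberger (1964), define
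$$\theta_k(\mu)=C_k(A_k+\mu I)^{-1},\qquad \mu>\mu_0:=\max_{\mathcal F}\|A_k\| ,$$
so that $\theta_k(\mu)A_k=C_k-\mu\theta_k(\mu)$. Agent $k$ can estimate two kinds of linear functionals of $x^{(k)}$ without communication.

- A *filter row* is $\sum_{j\in\mathcal N_k}w_{kj}\big(\theta_j(\mu)x_j-\theta_k(\mu)x_k\big)$, with real weights $w_{kj}$. It is estimated by passing $\sum_jw_{kj}z_{kj}$ through $1/(s+\mu)$.
- *Modal rows* are the coordinates of the spectral projection of $x_k$ for a conjugation-closed set of eigenvalues with negative real parts. They are estimated in open loop.

A *row system* assigns exactly $n$ rows to each agent, the modal ones being linearly independent. The rows of agent $k$ form a matrix $T^{(k)}=[\,T_{kk}\;\;T_{k\mathcal N}\,]$ that satisfies
$$T^{(k)}A^{(k)}=F_kT^{(k)}+G_kC^{(k)}$$
for some $G_k$ and some Hurwitz $F_k$. The errors in estimating these rows form the stationary solution of
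$$\dot\zeta_k=F_k\zeta_k+T^{(k)}\widetilde B^{(k)}\xi^{(k)}-\omega G_k\eta^{(k)}. \tag{3}$$
All rows together, read as functionals of $x$, form a square matrix $T$.

**Lemma 1.** *Let $\mathcal G$ be connected and let a row system have invertible $T$. For every $\varepsilon>0$ there are gains in (2) with stable error dynamics and $J_k\le\mathbb E|(T^{-1}\zeta)_k|^2+\varepsilon$ for all $k$.*

**Proof.** For a nonempty proper subset $S\subset\mathcal V$, the principal block minor $\det T_{SS}$ is a rational function of the weights and of the parameters $\mu$ of the individual rows. We claim that it is not identically zero. Give every filter row of each $k\in S$ a single nonzero weight, on the parent of $k$ in a spanning forest rooted in $\mathcal V\setminus S$. Then $T_{SS}$ is block triangular. By observability the vectors $\theta_k(\mu)$ span $\mathbb R^{1\times n}$, so suitable values of $\mu$ make its diagonal blocks invertible. This proves the claim.

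The covariance of $T^{-1}\zeta$ is continuous in these parameters. After a small perturbation we may therefore assume that all $T_{SS}$, including all $T_{kk}$, are invertible. Put $R_k=-T_{kk}^{-1}T_{k\mathcal N}$ and
$$L^{(k)}=\begin{bmatrix}T_{kk}^{-1}G_k\\0\end{bmatrix},\qquad K^{(k)}=\kappa\begin{bmatrix}R_k\\ I\end{bmatrix}Q_k, \tag{4}$$
with $Q_k$ and $\kappa>0$ still to be chosen. Since $T^{(k)}L^{(k)}=G_k$ and $T^{(k)}K^{(k)}=0$, the variable $\zeta_k=T^{(k)}e^{(k)}$ obeys (3). Moreover, with $e=(e_k)_k$,
$$\zeta=Te+\operatorname{diag}(T_{k\mathcal N})\,\delta , \tag{5}$$
so $(\zeta,\delta)$ are coordinates for the error system.

Let $R=\operatorname{diag}(R_k)$ and $Q=\operatorname{diag}(Q_k)$, and define $\Sigma$ by $(\Sigma v)^{(k)}_j=v_j$. Then
$$\dot\delta=-\kappa XQ\,\delta+M_1\delta+M_2\zeta+M_3\begin{bmatrix}\xi\\ \eta\end{bmatrix},\qquad X=I-\Sigma R,$$
where the $M_i$ do not depend on $\kappa$. We have $I-R\Sigma=\operatorname{diag}(T_{kk})^{-1}T$. The identity $\det(I-UV)=\det(I-VU)$ shows that the principal block minor of $X$ for a set $S$ of agents is $\det T_{SS}/\prod_{k\in S}\det T_{kk}\neq0$.

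Now apply the scaling argument of Fisher and Fuller (1958). Order the agents, let $Y_k$ be the successive Schur complements of $X$, and take $Q_k=\varepsilon_kY_k^{-1}$. When block $k$ is adjoined with small $\varepsilon_k>0$, the earlier eigenvalues move little and the new ones are $\varepsilon_k(1+o(1))$. By induction, $-XQ$ can be made Hurwitz.

For large $\kappa$ the triangular system in $(\zeta,\delta)$ is then stable, and the stationary covariance of $\delta$ is $O(1/\kappa)$. The lemma follows from (5). ∎

### 3.3 Design of the weights

Each agent contributes one equation to the following static problem. The task is to make these equations as informative as least squares on all the edges.

**Lemma 2.** *Let $\mathcal G$ be a $(d,b)$-grid of side $\ell$ and let $o\in\mathcal V$. There are bounded weights such that*
$$\sum_{j\in\mathcal N_k}w_{kj}(\phi_j-\phi_k)=\nu_k\quad(k\ne o),\qquad\phi_o=0, \tag{6}$$
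*has a unique solution for every $\nu$. If the $\nu_k$ are centred and uncorrelated with bounded variances, then $\mathbb E\phi_k^2\lesssim f_d(\ell)$ for all $k$.*

**Proof.** We use weights with $\sum_jw_{kj}=1$. Vertex $k$ is then a *gate* which forms an affine combination of neighbouring values, with error $-\nu_k$. If $d=1$ or $\ell$ is bounded, let every vertex copy its parent in a spanning tree rooted at $o$. The variances are $\lesssim N$, which suffices. Now let $d\ge2$.

*Step 1: a coarse square system.* Take the cubical complex of a lattice box, and a vertex $c_0$ of it. Call a cell even or odd according to its dimension. Let $\partial$ be the boundary operator, and let $D$ be $\partial+\partial^\top$ as a map from functions on even cells to functions on odd cells. This is the lattice Dirac–Kähler operator (Becher and Joos, 1982). Since $\partial^2=0$,
$$D^\top D=\partial\partial^\top+\partial^\top\partial .$$
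The complex is a product of paths. Hence this matrix is a direct sum of lattice Laplacians, one for each even set $I$ of directions in which a cell can extend. The boundary conditions are Dirichlet in the directions in $I$ and free in the others.

The cell centres form a lattice box with odd side lengths. A Hamiltonian path through it alternates between even and odd cells, and begins and ends with even ones. Deleting $c_0$ from this path gives a bijection $c\mapsto c'$ from the remaining even cells to adjacent odd cells. Thus deleting the column $c_0$ of $D$ leaves a square matrix $D_0$. The matrix $D_0^\top D_0$ is a direct sum of grounded Laplacians, so $D_0$ is invertible.

Introduce a value $\phi_c$ for each even cell, with $\phi_{c_0}=0$. Let $v(c)$ be the lowest vertex of $c$. Put $\psi_c=\phi_c$ for vertices and $\psi_c=\phi_c-\phi_{v(c)}$ for the other even cells. A constant $\phi$ gives $D\psi=0$. Therefore the right side of
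$$\phi_c=\phi_c+(D\psi)_{c'},\qquad c\ne c_0, \tag{7}$$
is an affine combination of boundedly many nearby values.

*Step 2: a circuit.* Hold each $\phi_c$ in a gate, called a register. For $c\ne c_0$, feed it from a bounded acyclic circuit that evaluates the right side of (7) from the registers. Two kinds of gates suffice: copies with at most two outputs, and affine combinations with two inputs and one output. Indeed, in an affine combination of several terms some coefficient $\alpha$ differs from $1$, and the other terms are $1-\alpha$ times an affine combination.

Assign a unit cube, called a block, to each vertex of the complex. Put the register and the circuit of $c$ inside the block of $v(c)$, except that the register $c_0$ is put at a prescribed corner of its block. Lead the wires along shortest routes through the blocks. Each face is crossed by boundedly many wires, at distinct points from a fixed finite set of rational interior points. Only finitely many wiring patterns occur in a block, whatever the size of the complex.

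For $d\ge3$ each pattern can be drawn without crossings. For $d=2$, replace each crossing of two values $p,q$ by the planar circuit
$$m=\tfrac12(p+q),\qquad q'=2m-p,\qquad p'=2m-q ,$$
an affine version of the classical crossover (McColl, 1981). Its equations say that $p'=p$ and $q'=q$ up to gate errors, and they determine its internal values from $p$ and $q$.

Every gate meets at most three wires. Hence there is an integer $h$, depending only on $d$, such that all patterns can be drawn along the lines of the grid of mesh $1/h$. The drawings touch the block boundaries only at the chosen face points and next to the prescribed corner.

*Step 3: embedding in $\mathcal G$.* We may assume $\ell\ge10h$. Tile space by cubes of side $h$ with a corner at $\pi(o)$, and use as blocks those contained in $[1,\ell]^d$. One of them has the corner $\pi(o)$, where we put the register $c_0$. Lattice points along a wire act as copies. For each lattice edge in the drawing, choose an edge of $\mathcal G$ between the two fibres.

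In each fibre of the drawing choose a spanning tree. A copy is realized by copying along the tree from the entry vertex, or from $o$ in the case of $c_0$. For a two-input gate, copy both inputs to the median of the two entry vertices and the exit vertex. Combine them there, and copy the result to the exit. Every remaining vertex of $\mathcal G$ copies a neighbour that is closer to the vertices already used. These last chains have bounded length, since every block contains a register. Each vertex other than $o$ now has exactly one equation.

*Step 4: variances.* Eliminate all values other than the registers. Each equals a bounded combination of boundedly many nearby registers and errors $\nu_k$. The register equations become $D_0\psi=W\nu$, where $W$ has boundedly many bounded entries in each row and column. Hence (6) is uniquely solvable and $\|W\|\lesssim1$. It follows that
$$\mathbb E\psi_c^2\lesssim\big[(D_0^\top D_0)^{-1}\big]_{cc}\lesssim f_d(\ell)$$
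by the resistance bound of Section 2.1. The same bound then holds for the registers and for all other vertices. ∎

### 3.4 Detectability and performance

Lemma 2 determines values only relative to a root. The absolute level has to come from the heterogeneity of the agents.

**Lemma 3.** *Under Assumption 1, a detectable $(d,b)$-grid of side $\ell$ has a row system with invertible $T$ and $\mathbb E|(T^{-1}\zeta)_k|^2\lesssim f_d(\ell)$ for all $k$.*

**Proof.** Fix distinct $\mu_1,\dots,\mu_n>\mu_0$, and let $\Theta_k$ have the rows $\theta_k(\mu_i)$. By observability, $x_k\mapsto\theta_k(\cdot)x_k$ is a bijection onto the strictly proper rational functions with denominator $\chi_k(-\mu)$. A nonzero function of this kind has fewer than $n$ zeros, so $\Theta_k$ is invertible.

Consider the network states $x_k=\Theta_k^{-1}v$ with a common $v\in\mathbb R^n$. We first find $n$ rows that determine $v$. Let $g$ be the greatest common divisor of the $\chi_k$. The filter rows
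$$\theta_j(\mu)x_j-\theta_k(\mu)x_k,\qquad j\in\mathcal N_k,\quad\mu>\mu_0,$$
all vanish exactly when the functions $\theta_k(\cdot)x_k$ coincide. The possible common functions are the strictly proper ones with denominator $g(-\mu)$. The corresponding vectors $v$ thus form a subspace $U$ of dimension $\deg g$. Select $n-\deg g$ of these rows with common kernel $U$.

By detectability, $g$ is Hurwitz. For each real irreducible factor of $g$, choose an agent in whose $\chi_k$ it has the same multiplicity as in $g$, and take the modal rows of that agent for this factor. This gives $\deg g$ further rows. If they vanish for $v\in U$, the common function has no poles, so $v=0$.

We have obtained $n$ *anchor rows* that determine $v$. They belong to agents $o_1,\dots,o_n$, not necessarily distinct. As functionals of $v$, they can be chosen to depend only on which types occur and which pairs of types are adjacent. There are finitely many cases, so these rows and the inverse of their matrix are bounded.

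For each $i$, apply Lemma 2 with root $o_i$. Give every $k\ne o_i$ the filter row with these weights and the parameter $\mu_i$. Together with the anchor rows, every agent has $n$ rows.

Suppose that $Te=\zeta$. Let $\rho_{k,i}$ be the stationary response of $1/(s+\mu_i)$ to $\theta_k(\mu_i)\widetilde B_k\xi_k$. Its variance is bounded. By (3), the quantities $\phi_k=\theta_k(\mu_i)e_k-\rho_{k,i}$ satisfy the equations in (6) for $k\ne o_i$, with
$$\nu_k=-\frac{\omega}{s+\mu_i}\sum_jw_{kj}\eta_{kj}.$$
For fixed $i$ these errors are independent and have bounded variances. Put $v_i=\theta_{o_i}(\mu_i)e_{o_i}$. Lemma 2, applied to $\phi-\phi_{o_i}\mathbf 1$, gives
$$\Theta_ke_k=v+r_k,\qquad\mathbb E|r_k|^2\lesssim f_d(\ell).$$
Each anchor row involves at most two agents, and its component of $\zeta$ has bounded variance. Solving the anchor equations for $v$ gives $\mathbb E|v|^2\lesssim f_d(\ell)$, and hence $\mathbb E|e_k|^2\lesssim f_d(\ell)$. The same argument with zero right sides shows that $T$ is injective. ∎

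We can now prove the main result.

**Theorem 4.** *Let the agents (1) satisfy Assumption 1 and form a detectable $(d,b)$-grid of side $\ell$. Then there are gains in (2) with exponentially stable error dynamics and*
$$J_k\lesssim f_d(\ell)\qquad\text{for all }k .$$
*If $d\ge3$, or if no type has an eigenvalue on the imaginary axis, the same gains solve Problem 1.*

**Proof.** Merging some pairs of consecutive coordinate values makes $\ell$ a power of two and multiplies $b$ by at most $2^d$. Starting from the whole cube, split a cube of side at least two into its $2^d$ dyadic children whenever all of them are detectable. Every final cube $\mathcal Q$ is detectable, and it either has side $\ell_{\mathcal Q}=1$ or has an undetectable child.

Apply Lemma 3 to each final cube, using only its internal edges. Then apply Lemma 1 with $\varepsilon=1$ to the union of these row systems. This gives stable error dynamics with
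$$J_k\lesssim f_d(\ell_{\mathcal Q})\le f_d(\ell)\qquad\text{for }\pi(k)\in\mathcal Q. \tag{8}$$

For the comparison, take any stable centralized observer. Let $J_l'$ be its error at agent $l$, and let $H_l$ be its transfer function from $(\xi,\eta)$ to that error. The Cauchy–Schwarz inequality for the impulse response gives
$$J_l'\ge2\operatorname{Re}s\,\|H_l(s)\|_F^2,\qquad\operatorname{Re}s>0 . \tag{9}$$
Suppose that $(sI-A)\bar x=\widetilde B\bar\xi$, and put $\bar\eta=-C\bar x/\omega$. Then $(sI-A+LC)\bar x=\widetilde B\bar\xi-\omega L\bar\eta$, so $H_l(s)$ maps $(\bar\xi,\bar\eta)$ to $\bar x_l$. Consequently
$$J'_l\ge\frac{2\operatorname{Re}s\;|\bar x_l|^2}{|\bar\xi|^2+\omega^{-2}|C\bar x|^2}. \tag{10}$$
Take $s=\mu_0+1$ and $\bar\xi$ supported at $l$ with $\widetilde B_l\bar\xi_l\ne0$. Since degrees are bounded, $J_l'\gtrsim1$. Together with (8), this settles $d\ge3$.

Let $d\le2$, and let $\mathcal Q$ have an undetectable child of side $m\ge16$. The agents of this child share an eigenvalue $\lambda$, and $\operatorname{Re}\lambda\gtrsim1$ by hypothesis. Choose eigenvectors $u_k$ with $C_ku_k=1$. For an agent $l$ in the concentric cube of side $m/2$, put $r=|\pi(k)-\pi(l)|$ and
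$$a_k=\Big(1-\frac{4r}{m}\Big)_+\quad(d=1),\qquad a_k=\Big(1-\frac{\log(1+r)}{\log(m/4)}\Big)_+\quad(d=2).$$
Then $a_l=1$, and $a$ vanishes outside the child. Edges have bounded length, so $\sum_{(j,k)\in\mathcal E}(a_j-a_k)^2\lesssim1/f_d(m)$. Inequality (10) with $s=\lambda$, $\bar\xi=0$ and $\bar x_k=a_ku_k$ gives $J_l'\gtrsim f_d(m)$.

This bound holds for a fixed fraction of the agents in $\mathcal Q$. For the remaining final cubes, which have bounded side, we use $J_l'\gtrsim1$. Thus the average of $J_l'$ over every final cube is $\gtrsim f_d(\ell_{\mathcal Q})$. Summing over the cubes and using (8) gives $J\lesssim J^\circ$. ∎

**Remark 1.** Integrators and oscillators in dimensions one and two are covered under a fading-memory criterion. For small $\alpha>0$, the matrices $A_k+\alpha I$ have no imaginary eigenvalues and detectability is preserved. Theorem 4 then gives the decay rate $\alpha$ and a constant factor, depending also on $\alpha$, when impulse responses are weighted by $e^{\alpha t}$.

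**Remark 2.** Suppose that the estimates are used in the synchronizing controller of Wu et al. (2015a), with identically initialized internal models. The regulation error of agent $k$ is then the output of a stable local system driven by $\xi_k$ and $e_k$. Its variance is at most $1+J_k$ times a constant that depends only on this local system.

## 4. LIMITS OF AVERAGING

The weights of Lemma 2 have both signs. To see that this matters, consider the scalar agents
$$\dot x_o=-x_o+\xi_o,\qquad\dot x_k=x_k+\xi_k\quad(k\ne o),\qquad y_k=x_k . \tag{11}$$
The filter (2) of agent $k$, taken alone, has the state matrix $\Phi_k=A^{(k)}-L^{(k)}C^{(k)}-K^{(k)}[\,0\;\;I\,]$. Let $P_{kj}(s)$ be its transfer function from $\hat x_j^{(j)}$ to $\hat x_k^{(k)}$, with $P_{kj}=0$ for $j\notin\mathcal N_k$.

**Definition 3.** The gains are *averaging* if, for all real $s\ge1$, every $sI-\Phi_k$ is invertible and every $P_{kj}(s)$ is nonnegative.

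This includes all stable local filters whose own estimate is a nondecreasing function of the received signals. The consensus correction $\sum_jw_{kj}(\hat x_j^{(j)}-z_{kj}-\hat x_k^{(k)})$ with large nonnegative weights is an example.

**Theorem 5.** *Let the agents (11) form a $(d,b)$-grid of sufficiently large side $\ell$. Let the gains be averaging and the error dynamics stable.*

*(a) If $d=2$, then $J\gtrsim(\log\ell)^{5/4}$ and $\max_kJ_k\gtrsim(\log\ell)^{3/2}$.*

*(b) Let $\mathcal G$ be the lattice itself, and let all interior agents outside $\{o\}\cup\mathcal N_o$ use the same gains, direction by direction. Then $J\gtrsim\sqrt\ell$ for $d=2$ and $J\gtrsim\log\ell$ for $d=3$.*

*In each case $J/J^\circ\to\infty$ as $\ell\to\infty$.*

**Proof.** *Reduction to a Markov chain.* The characteristic polynomial of the error system is $\det(I-P(s))\prod_k\det(sI-\Phi_k)$. Hence $1$ is not an eigenvalue of $P(s)$ for $s\ge1$. The Perron root of $P(s)$ is continuous and tends to zero as $s\to\infty$, so it is less than one. With $P=P(1)$ we obtain $\Gamma:=(I-P)^{-1}=\sum_{t\ge0}P^t$.

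Let $Z=\{o\}\cup\mathcal N_o$. For $k\notin Z$,
$$I-\Phi_k=\big[-L^{(k)}\mathbf 1\quad L^{(k)}+K^{(k)}\big].$$
If $\beta$ is the first row of the inverse of this matrix, then $(P_{kj})_j=\beta K^{(k)}=-\beta L^{(k)}$ and $\sum_jP_{kj}=1$. The transfer function from $\eta_{kj}$ to $e_l$ therefore has the value $\omega\Gamma_{lk}P_{kj}$ at $s=1$. Inequality (9) holds for any stable error system, and degrees are bounded, so
$$J_l\gtrsim\sum_{k\notin Z}\Gamma_{lk}^2 . \tag{12}$$

Put $\tau=\ell/(32b)$. Let $S$ and $S'$ be the sets of agents with $|\pi(l)-\pi(o)|$ greater than $\ell/4$ and $3\ell/16$, respectively. Then $|S|\gtrsim N$. Let $X_t$ be the chain with transition matrix $P$. From $S$ it stays in $S'$ for $2\tau$ steps, and from $S'$ it avoids $Z$ for $2\tau$ steps. Only these time ranges are used below.

For $l\in S'$ and powers of two $m\le\tau$, define
$$\Gamma^{[m]}=\sum_{t=m}^{2m-1}P^t,\qquad E_m(l)=\sum_k\big(\Gamma^{[m]}_{lk}\big)^2,\qquad\sigma_m(l)^2=\frac1m\sum_{t=m}^{2m-1}V_t(l),$$
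where $V_t(l)=\mathbb E_l|\pi(X_t)-\mathbb E_l\pi(X_t)|^2$. By nonnegativity and (12), $J_l\gtrsim\sum_mE_m(l)$.

Row $l$ of $\Gamma^{[m]}$ has total mass $m$. By Chebyshev's inequality, at least half of it lies within distance $\sqrt2\,\sigma_m(l)$ of the mean path $\{\mathbb E_l\pi(X_t):m\le t<2m\}$. This path has length at most $bm$, and $\sigma_m(l)\le2bm$. The tube around it thus contains $\lesssim m(1+\sigma_m(l))^{d-1}$ agents. The Cauchy–Schwarz inequality gives
$$E_m(l)\gtrsim\frac{m}{(1+\sigma_m(l))^{d-1}} . \tag{13}$$

*Part (b).* A fixed fraction of the agents lie in $S$ and are more than $\ell/8$ from the boundary. From these agents the steps of the chain are independent and identically distributed, so $\sigma_m\lesssim\sqrt m$. Then $E_m\gtrsim m^{(3-d)/2}$, and summation over $m$ proves (b).

*Part (a).* We show that the chain cannot spread widely at all scales. The idea is that of Markov convexity (Lee et al., 2009). By averaging over scales, there is a power of two $M\in[\sqrt\tau,\tau]$ with
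$$\sum_{l\in S}E_M(l)\lesssim\frac{NJ}{\log\ell}.$$
Start the chain uniformly in $S$, and let $q$ be the law of $X_u$ for $u$ uniform in $\{M,\dots,2M-1\}$. Then $q_k=(M|S|)^{-1}\sum_{l\in S}\Gamma^{[M]}_{lk}$, and this sum has $\lesssim M^2$ nonzero terms. Hence
$$\sum_kq_k^2\lesssim\frac{J}{N\log\ell}. \tag{14}$$

Put $p_t=\pi(X_t)$ for $0\le t\le4M$, and extend this sequence by constants in both directions. Parseval's identity and the bound $\sum_{t\ge1}t^{-3}|e^{it\vartheta}-1|^4\lesssim|e^{i\vartheta}-1|^2$ give, for every path,
$$\sum_{u\in\mathbb Z}\sum_{t\ge1}\frac{|p_{u+t}-2p_u+p_{u-t}|^2}{t^3}\lesssim\sum_u|p_{u+1}-p_u|^2\lesssim M .$$
The point $2p_u-p_{u-t}$ is known at time $u$. For $M\le u<2M$ and $t<2M$, the conditional expectation of the numerator is therefore at least $V_t(X_u)$. It follows that
$$\sum_lq_l\sum_{m\le M}a_m(l)^2\lesssim1,\qquad a_m(l):=\frac{1+\sigma_m(l)}{m}.$$
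So there is a set $B\subset S'$ with $q(B)\ge1/2$ on which $\sum_{m\le M}a_m(l)^2\lesssim1$. There are $\gtrsim\log\ell$ scales $m\le M$. By (13) and Hölder's inequality,
$$J_l\gtrsim\sum_{m\le M}\frac1{a_m(l)}\gtrsim(\log\ell)^{3/2},\qquad l\in B .$$
By (14) and Cauchy–Schwarz, $|B|\gtrsim N\log\ell/J$. Thus $NJ\gtrsim N(\log\ell)^{5/2}/J$, which proves (a).

The last assertion follows because $J^\circ\lesssim f_d(\ell)$ by Theorem 4. ∎

## 5. EXAMPLE

On the square lattice $\{0,\dots,2m\}^2$, the circuit of Lemma 2 can be replaced by explicit weights in $\{0,\pm1\}$. Call a vertex $(i,j)$ even or odd according to $i+j$, and let the root $o$ be even. Denote the four neighbours of a vertex by compass directions.

- An interior odd vertex uses the row $\phi_E-\phi_W+(-1)^i(\phi_N-\phi_S)$. These are the discrete Cauchy–Riemann equations (Duffin, 1956).
- A boundary odd vertex uses $\phi_{\rm in}-\phi_+$. Here "in" is its inner neighbour, and $+$ and $-$ are the next and previous boundary vertices counterclockwise.
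- The even vertices other than $o$ are matched to the odd vertices along a Hamiltonian path. Each uses the difference to its partner.

The squares of the rows of the odd vertices add up to
$$\sum_{\text{interior odd}}\big[(\phi_E-\phi_W)^2+(\phi_N-\phi_S)^2\big]+\sum_{\text{boundary odd}}(\phi_{\rm in}-\phi_-)^2. \tag{15}$$
To check this, group the cross terms of the interior rows by the vertices with two odd coordinates. The four differences around such a vertex sum to zero, so only $2\sum\phi_{\rm in}(\phi_+-\phi_-)$ remains, summed over the boundary. Now use
$$2\phi_{\rm in}(\phi_+-\phi_-)=(\phi_{\rm in}-\phi_-)^2-(\phi_{\rm in}-\phi_+)^2+\phi_+^2-\phi_-^2,$$
in which the last two terms telescope.

Expression (15) is the Laplacian form of two square grids joined along their boundaries. There are as many odd rows as even vertices other than $o$. For uncorrelated errors of unit variance, the variance at each even vertex is therefore exactly its effective resistance to $o$ in this double grid, which is $O(\log N)$. Each odd value differs from that of its partner by one error term.

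For the agents (11), these weights and the gains (4) give $J_k=O(\log N)$ for every agent. By Theorem 5, identical averaging gains on the same lattice give an average error at least of order $N^{1/4}$.

## 6. CONCLUSION

On detectable grid-like networks satisfying Assumption 1, one broadcast state estimate per agent suffices for the linear, logarithmic and bounded error laws known from centralized estimation. The cooperative estimator is within a constant factor of the Kalman filter if $d\ge3$ or there are no imaginary-axis eigenvalues. In the plane, averaging gains cannot achieve this.

The gains are computed centrally and may grow with $N$, and we have not addressed delays or noise in the communication. It remains open whether a constant factor is attainable on all bidirectional graphs of bounded degree, and whether it is attainable for undamped modes with $d\le2$ under the unweighted criterion.

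## REFERENCES

Bamieh, B., Jovanović, M.R., Mitra, P., and Patterson, S. (2012). Coherence in large-scale networks: dimension-dependent limitations of local feedback. *IEEE Trans. Automatic Control*, 57. arXiv:1112.4011.

Barooah, P. and Hespanha, J.P. (2009). Error scaling laws for linear optimal estimation from relative measurements. *IEEE Trans. Information Theory*, 55. arXiv:0904.2863.

Barooah, P., Hespanha, J.P., and Swami, A. (2007). On the effect of asymmetric communication on distributed time synchronization. *Proc. IEEE CDC*.

Becher, P. and Joos, H. (1982). The Dirac–Kähler equation and fermions on the lattice. *Z. Physik C*, 15.

Chandra, A.K., Raghavan, P., Ruzzo, W.L., Smolensky, R., and Tiwari, P. (1996). The electrical resistance of a graph captures its commute and cover times. *Computational Complexity*, 6.

De Carli, N., Bastianello, N., and Dimarogonas, D.V. (2026). ADMM-based distributed Kalman-like observer with applications to cooperative localization. arXiv:2604.21608.

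Duffin, R.J. (1956). Basic properties of discrete analytic functions. *Duke Math. J.*, 23.

Fisher, M.E. and Fuller, A.T. (1958). On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.*, 54.

Kim, J., Shim, H., and Wu, J. (2016). On distributed optimal Kalman–Bucy filtering by averaging dynamics of heterogeneous agents. *Proc. IEEE CDC*.

Lee, J.R., Naor, A., and Peres, Y. (2009). Trees and Markov convexity. *Geom. Funct. Anal.*, 18.

Luenberger, D.G. (1964). Observing the state of a linear system. *IEEE Trans. Military Electronics*, 8.

McColl, W.F. (1981). Planar crossovers. *IEEE Trans. Computers*, 30.

Olfati-Saber, R. (2007). Distributed Kalman filtering for sensor networks. *Proc. IEEE CDC*.

Rossi, W.S., Frasca, P., and Fagnani, F. (2013). Limited benefit of cooperation in distributed relative localization. arXiv:1303.6224.

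Wu, J., Ugrinovskii, V., and Allgöwer, F. (2015a). Cooperative estimation for synchronization of heterogeneous multi-agent systems using relative information. arXiv:1512.02075.

Wu, J., Ugrinovskii, V., and Allgöwer, F. (2015b). Cooperative $\mathcal H_\infty$-estimation for large-scale interconnected linear systems. arXiv:1507.00403.
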